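# TEACHER-FORCED VERSUS DEPLOYED STATE COMPRESSION: AN EXPONENTIAL GAP FOR THE DELTA RULE, BUT NOT FOR MAMBA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Post-training compression of a state space model (SSM) fits a compact representation to the states recorded on calibration inputs. At deployment the exact state is no longer available, and the compressed state must be updated from itself. For subspaces and linear time-invariant (LTI) systems, the analysis of POISE shows that the calibration error still bounds the deployed output error. We ask whether this holds for an arbitrary $B$-bit code and a selective recurrence, and show that the answer depends on the architecture. For LTI systems and Mamba-2 heads, every code can be run online with polylogarithmic memory overhead and error within a factor $1+\eta$. For arbitrary diagonal gates, polylogarithmic overhead loses only polylogarithmically many bits of accuracy. Our main result is that the gated delta rule admits no such guarantee. We construct a strictly contractive delta-rule recurrence, of size polynomial in $n$, whose states always lie within $2^{-\sqrt n}$ of an $O(\log n)$-bit code. Yet for an absolute constant $c>0$, no algorithm with $n^{c}$ bits of memory estimates its final state appreciably better than the zero vector does.

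## 1 INTRODUCTION

The recurrent state is the per-stream memory cost of SSMs and linear attention (Gu & Dao, 2024; Dao & Gu, 2024; Yang et al., 2025). Input-aware compression exploits the fact that deployment inputs visit a small part of the state space. One runs the uncompressed model, finds a small set close to its states, and measures the distance to that set. This distance is *teacher-forced*: every state was computed exactly before being compressed.

POISE (Anonymous, 2026) justifies this procedure when the set is a subspace and the system is LTI. For any input process, the reduced system's output error is at most the teacher-forced state error in the observability metric. That paper leaves open a theory for selective SSMs and the combination with quantization. The two lead to one question:

*If every state of a stable recurrence can be described accurately in $B$ bits, can the recurrence be run accurately in about $B$ bits?*

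Rounding to the nearest codeword after each step does not settle it. A code fitted to data is accurate only near the true states, and rounding a perturbed state can double its error. The issue is whether a better algorithm can avoid this. Our contributions are as follows:

**(a) Codes can be deployed in LTI and diagonal SSMs.** If the transitions are powers of one matrix, polylogarithmic memory overhead preserves the teacher-forced error up to $1+\eta$ (Theorem 1). For arbitrary diagonal transitions, it preserves the error up to a quasi-polynomial factor (Theorem 2).

**(b) An exponential gap for the delta rule.** For the recurrence of Gated DeltaNet, an algorithm may need memory exponential in $B$, even if it is allowed an exponentially larger error (Theorem 3). The bound is unconditional and covers algorithms of any architecture and running time.

**(c) The worst-case cost, up to its exponent.** Any recurrence with memory length $\tau$ can be run in about $\min(\tau B,2^B)$ bits (Proposition 1). Theorem 3 shows that a fixed power of this quantity is necessary.

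## 2 RELATED WORK

**Order reduction and state quantization.** POISE is our starting point. Recent work quantizes the states of delta-rule and Mamba layers and studies how rounding errors propagate (Zhang et al., 2026; Yao et al., 2026; Chen & He, 2026; Nazari et al., 2026). Shin (2026) bounds the steady-state error in terms of the quantization step and the memory length. Such analyses start from the rounding errors made along the perturbed trajectory. A fine grid keeps these small everywhere, whereas a code fitted to data need not.

**Describing versus maintaining.** Feng & Meng (2026) show that updating a summary can cost far more memory than describing it, for instance for counts over a recent window. Jenkinson Alvarez (2026) separates the memory needed to predict from the memory needed to keep learning. A window count or a prediction does not determine its own update. Our code describes the *entire* state of a contractive recurrence, to exponential accuracy.

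**Techniques.** The upper bounds use random projections (Achlioptas, 2003), decoding against a prior set as in compressed sensing (Bora et al., 2017), binary decomposition of time (Bentley & Saxe, 1980), and the shrinking step of Misra & Gries (1982). The lower bound uses coset states, familiar from quantum cryptography (Aaronson & Christiano, 2012; Coladangelo et al., 2021). It also uses the decomposition of Forbes & Kelley (2018), which builds on Haramaty et al. (2017). Their seeds are longer than the memory they fool, while ours must be exponentially shorter. We achieve this by planting the pseudorandom bits on a hidden sparse set and applying hypercontractivity, as Gavinsky et al. (2007) do for one-way communication.

## 3 RUNNING A CODE ONLINE

Consider a recurrence in $\mathbb R^d$,
$$x_t=A_tx_{t-1}+b_t,\qquad x_0=0,\qquad \|A_t\|\le1,\qquad t=1,\dots,T,\tag{1}$$
where the $t$-th token determines $(A_t,b_t)$. Norms are Euclidean unless marked, and we normalize so that $\|x_t\|\le 1$. A stable observable LTI system has this form in the coordinates where its observability Gramian is the identity. In those coordinates the state error also bounds the output error.

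A *$B$-bit code*, $B\ge1$, is a subset $\mathcal U$ of the unit ball with $0\in\mathcal U$ and $|\mathcal U|\le2^B$. Its *teacher-forced error* is
$$\delta_t:=\operatorname{dist}(x_t,\mathcal U).$$

An *$s$-bit tracker* reads each token once, updates an $s$-bit memory, and decodes an estimate $\hat x_t$ from that memory. Its update and decoding maps are arbitrary. They may depend on $t$, on the code, on the input law, and on a random seed independent of the input. Only per-stream memory is charged. Quantized states, low-rank states, error-feedback buffers and windows of cached tokens are all trackers.

### 3.1 Powers of one matrix

Suppose that $A_t=A^{\Delta_t}$, where $\|A\|\le1$ is fixed and each token specifies a positive integer $\Delta_t$. LTI systems have $\Delta_t=1$. A Mamba channel or a Mamba-2 head has this form when its step sizes lie on a grid.

**Theorem 1.** *Let $\sum_t\Delta_t\le L$, let $\eta,\zeta\in(0,\frac12)$, and put $\Lambda:=\log(2dLB/(\eta\zeta))$. For every $B$-bit code there is a tracker with $O(\eta^{-2}B\Lambda^5)$ bits such that:*

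*(i) For every input sequence, with probability at least $1-\zeta^2$,*
$$\|x_t-\hat x_t\|\le\delta_t+\eta\max_{l\le t}\delta_l+\zeta\qquad\text{for all }t.$$

*(ii) If $\Delta_t\equiv1$, then for every input process,*
$$\Big(\frac1T\sum_t\mathbb E\|x_t-\hat x_t\|^2\Big)^{1/2}\le(1+\eta)\Big(\frac1T\sum_t\mathbb E\,\delta_t^2\Big)^{1/2}+3\zeta .$$

Part *(ii)* is the counterpart of the POISE bound for arbitrary codes. The saving over subspaces can be exponential. For example, a delay line holding at most one unit spike spans $d$ dimensions but has an exact code of $\lceil\log_2(d+1)\rceil$ bits.

### 3.2 Diagonal gates

Diagonal transitions cover a whole Mamba layer, with one code shared by all its channels.

**Theorem 2.** *Let every $A_t$ be diagonal, let $\varepsilon,\zeta\in(0,\frac12)$, and put $J:=\lceil\log_2d\rceil+1$. For every $B$-bit code there is a tracker with $O\big(J(B+\log(TJ/\zeta))\log(2d/\varepsilon)\big)$ bits with the following property. On every input sequence with $\max_t\delta_t\le\varepsilon$, with probability at least $1-\zeta$,*
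$$\max_t\|x_t-\hat x_t\|\le(5dT)^J\varepsilon .$$

Deployment therefore costs $O(\log d\cdot\log dT)$ bits of accuracy.

### 3.3 Arbitrary contractions

**Proposition 1.** *Suppose $\|A_t\|\le1-1/\tau$ and $\delta_t\le\varepsilon<\frac12$ for all $t$. Then a deterministic tracker with*
$$O\big(\min\{\tau B,\ 2^B(B+\log(1/\varepsilon))\}\big)$$
*bits has error at most $5\tau\varepsilon$ at all times.*

The first term stores as many codewords as the memory length. The second stores a vector in the span of the code. The next section shows that no general method does more than polynomially better.

## 4 FROM DIAGONAL GATES TO THE DELTA RULE

One row of a Gated DeltaNet state (Yang et al., 2025), with constant decay, evolves as
$$x_t=\Big(1-\frac1\tau\Big)\big(I-\beta_tk_tk_t^\top\big)x_{t-1}+\beta_tv_tk_t,\qquad\|k_t\|=1,\quad\beta_t\in[0,1],\quad|v_t|\le1.\tag{2}$$

**Theorem 3 (Exponential gap).** *There are absolute constants $c,C>0$ with the following property. For every sufficiently large power of four $n$, there exist $d,\tau,T\le n^9$, a random input to (2) whose states stay in the unit ball, and a code with $B\le C\log n$, such that:*

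*(i) For every realization of the input and every $t$, $\ \delta_t\le2^{-\sqrt n}$.*

*(ii) The final state has mean zero and $\|x_T\|=1/(4\sqrt n)$.*

*(iii) For every tracker with at most $n^c$ bits, the pair formed by its final memory and $x_T$ is within total variation $n^{-1/4}$ of an independent pair, and*
$$\mathbb E\|x_T-\hat x_T\|^2\ge(1-2n^{-1/4})\,\|x_T\|^2 .$$

Under condition *(i)*, Theorems 1 and 2 would track an LTI or diagonal recurrence of this size to any inverse-polynomial accuracy in $\operatorname{polylog}(n)$ bits. For the delta rule, memory $2^{\Omega(B)}$ and $\tau^{\Omega(1)}$ is needed to improve appreciably on the estimate zero. Since $T$ is polynomial, the time-averaged error also exceeds the teacher-forced error by a factor $2^{\sqrt n}/\operatorname{poly}(n)$.

No single time step is a bottleneck. The $B$-bit codeword nearest to $x_t$ would let a receiver with unlimited memory reproduce all later states within $2^{-\sqrt n}$. The proof must therefore use the memory limit at many times.

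The idea is to use a hidden state as a catalyst. A known number is inserted into it, random sign changes act on it, and a number of the same size but unknown sign comes out. These unknown signs serve as one-time pads to write a new hidden state, $\sqrt n$ times larger. The recurrence contracts every perturbation, yet the part of the state unknown to the tracker grows geometrically.

We describe the input as a *program*. An instruction overwrites one coordinate, applies a reflection $I-2kk^\top$, or idles. Sign changes and transpositions are reflections, and an orthogonal map of $\mathbb R^D$ is a product of at most $D$ reflections. Appendix A.7 compiles the program into (2).

### 4.1 Coset states and passes

Let $n=2^m$ and $\mathbb F:=\mathbb F_2^m$. The program uses a *work register*, a *buffer*, $n$ *input blocks*, and one *carry* coordinate. Each of these except the carry is indexed by $\mathbb F\times\mathbb F$. We call $j$ the *row* of the coordinate $(j,u)$.

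For a binary $m\times m$ matrix $M$, vectors $a,a'\in\mathbb F$ and a sign $\sigma$, define
$$X(M,a,a',\sigma):=\sigma\sum_{j\in\mathbb F}(-1)^{a'\cdot j}\,e_{(j,\,Mj+a)} .$$
We use two orthogonal maps,
$$(\mathcal Fx)(j',u'):=\frac1n\sum_{j,u}(-1)^{u'\cdot j+j'\cdot u}x(j,u),\qquad(\mathcal Hx)(j,u'):=\frac1{\sqrt n}\sum_u(-1)^{u'\cdot u}x(j,u).$$
Direct summation gives
$$\mathcal FX(M,a,a',\sigma)=X(M^\top,a',a,\sigma),\qquad\sqrt n\,\mathcal HX\in\{\pm1\}^{\mathbb F\times\mathbb F},\qquad\mathcal H^2=I.\tag{3}$$

The matrix $M$ is drawn from an $n^{-10}$-biased distribution: $|\mathbb E(-1)^{\ell(M)}|\le n^{-10}$ for each nonzero linear form $\ell$. Such a distribution can be sampled with $O(\log n)$ bits (Naor & Naor, 1993). Expanding an indicator in characters shows that
$$\Pr(M\text{ satisfies }r\text{ given independent affine equations})\le2^{-r}+n^{-10}.\tag{4}$$
A *random triple* $(M,a',\sigma)$ consists of such an $M$ together with independent uniform $a'$ and $\sigma$.

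Fix $R:=2^{10}$. Let $G$ consist of all coordinates of the work register, or of those in nonzero rows. Suppose the register is supported, within $G$, on a set $\Omega$ with one point per row. A *pass* multiplies it by a pattern $\psi:\Omega\to\{\pm1\}$ as follows.

1. Draw a fresh $2R$-wise independent uniform mask $\mu:\mathbb F\to\{\pm1\}$. One bit of a random polynomial of degree below $2R$ over $\mathbb F_{2^m}$ gives such a mask from $2Rm$ seed bits.
2. For $p=(j,u)\in\Omega$, set $g(p):=\mu(j)$ and $h(p):=\mu(j)\psi(p)$. For $p\in G\setminus\Omega$, draw $g(p)$ and $h(p)$ independently and uniformly from $\{\pm1\}$.
3. Multiply the coordinates $p\in G$ by $g(p)$, one at a time in a fixed order. Then do the same with $h$.

The fully random signs act on zeros, so they add nothing to the description of the state. The first lemma says that a tracker sees a pass only through sets of fewer than $R$ coordinates. Fix a deterministic tracker with $s\ge2$ bits, and write
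$$\lambda:=2s^{R/2},\qquad\psi^S:=\prod_{p\in S}\psi(p).$$

**Lemma 1 (Hidden masks).** *Let $(\Omega,\psi)$ be random, with $\Pr(S\subset\Omega)\le2n^{-10}$ whenever $|S|=R$. Let $K$ be the transition matrix of the memory across the pass, given $(\Omega,\psi)$. There are deterministic matrices $C(S)$, $|S|<R$, with $C(\emptyset)$ stochastic, such that for every memory value $y$,*
$$\sum_S\|e_y^\top C(S)\|_1\le\lambda^2,\qquad\mathbb E\|e_y^\top(K-K^\circ)\|_1\le3\lambda^2n^{-3},\qquad\text{where }K^\circ:=\sum_{S\subset\Omega,\ |S|<R}\psi^SC(S).$$

### 4.2 Turning a known sign into an unknown sign

A *cycle* starts with the work register equal to $X(M,0,a_{-1},\sigma_{-1})$ for a random triple $(M,a_{-1},\sigma_{-1})$. Call the indices in $\{1,2,3,4,6,7,8,9\}$ *ordinary*. Draw fresh uniform $a_i$ and $\sigma_i$ for each ordinary $i$, and set
$$a_0=a_5=a_{10}=0,\qquad\sigma_0=1,\qquad\sigma_5=\sigma_{-1}.$$
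Let $M_i$ be $M$ for even $i$ and $M^\top$ for odd $i$. The cycle writes $1$ into the carry. Then, for $i=0,\dots,9$:

1. If $i\in\{0,5\}$, swap the carry with the work coordinate $(0,0)$, and let $G_i$ consist of the nonzero rows. Otherwise let $G_i$ consist of all rows.
2. Run a pass on $G_i$ with
$$\Omega_i:=\{(j,M_ij+a_i):j\in\mathbb F\}\cap G_i,\qquad\psi_i(j,u):=\sigma_{i-1}\sigma_i(-1)^{(a_{i-1}+a_{i+1})\cdot j}.\tag{5}$$
3. Apply $\mathcal F$ to the work register.

Steps 1 and 2 turn $X(M_i,a_i,a_{i-1},\sigma_{i-1})$ into $X(M_i,a_i,a_{i+1},\sigma_i)$. By (3), step 3 then gives $X(M_{i+1},a_{i+1},a_i,\sigma_i)$. The cycle thus ends with $X(M,0,a_9,\sigma_9)$ in the work register and $\sigma_4$ in the carry. Its result is described by
$$Z:=(M,a_9,\sigma_9,\sigma_4),$$
which is a random triple together with an independent uniform sign.

**Lemma 2 (Fixed probes).** *For sets $S_i\subset G_i$, not all empty, let $\chi:=\prod_{i=0}^9\mathbf 1[S_i\subset\Omega_i]\,\psi_i^{S_i}$. Then $\mathbb E\,\big|\mathbb E[\chi\mid Z]\big|\le2n^{-3}$.*

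**Proposition 2 (One cycle).** *Suppose the memory at the start of a cycle is independent of $(M,a_{-1},\sigma_{-1})$. Then the joint law of the final memory and $Z$ is within total variation $3\lambda^{20}n^{-3}$ of $\nu\otimes\operatorname{Law}(Z)$, for some law $\nu$.*

The exponent $3$ is what the argument needs, because building a new coset state takes $n^2$ cycles.

### 4.3 Algorithm

**Algorithm 1** The input of Theorem 3

1. *Start.* Draw $n$ independent random triples and write the corresponding states $X(M,0,a',\sigma)$ into the input blocks. Swap a uniformly chosen block with the work register. Overwrite all blocks with zeros.
2. *Generation.* Repeat the following $\sqrt n$ times, taking the modulus of the nonzero work entries as the unit of amplitude.
   - Draw a fresh random triple $(M',a',\sigma')$ and set $f:=\sqrt n\,\mathcal HX(M',0,a',\sigma')$.
   - For each $p\in\mathbb F\times\mathbb F$: run a cycle, multiply the carry by the sign $\sigma_4f(p)$, and swap the carry with buffer coordinate $p$.
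   - Apply $\mathcal H$ to the buffer, swap it with the work register, and overwrite the buffer with zeros.

After the inner loop the buffer holds $f$. By (3), the generation ends with $\sqrt n\,X(M',0,a',\sigma')$ in the work register. The tracker sees the new triple only through the padded signs $\sigma_4f(p)$.

## 5 CONCLUSION

Whether a calibrated code can be deployed depends on the recurrence. LTI and diagonal SSMs can run any code with polylogarithmic memory overhead. The delta rule can require exponentially more memory than the code, despite strict contraction and exponentially small teacher-forced error. A guarantee for general codes on delta-rule states must therefore assume more than stability and accuracy on the true states.

The results concern memory and are asymptotic. Our trackers search over the code and are not efficient in time. The input in Theorem 3 is constructed, so it does not show that trained models behave this way on natural text. The exponent we obtain, $c=1/50000$, is not optimized. Its best value remains open, as does whether the loss in Theorem 2 can be made polynomial.

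## A PROOFS OF THE RESULTS IN THE MAIN BODY

Sections A.1–A.3 prove the upper bounds. Sections A.4–A.7 prove Theorem 3 and can be read independently.

### A.1 Proof of Theorem 1

*Internal time.* Let $\ell$ be the least integer with $2^{\ell-1}>L$. Draw $\theta_0$ uniformly from $\{0,\dots,2^{\ell-1}-1\}$ and put $\theta_t:=\theta_0+\Delta_1+\dots+\Delta_t<2^\ell$. For $\theta_0\le\theta\le\theta_T$, let $t$ be the last index with $\theta_t\le\theta$, and set
$$\bar x_\theta:=A^{\theta-\theta_t}x_t,\qquad\varepsilon_\theta:=\delta_t .$$
Set both to zero for $\theta<\theta_0$. Then $\bar x_\theta$ is within $\varepsilon_\theta$ of $\mathcal U':=\{A^ju:u\in\mathcal U,\ 0\le j<2^\ell\}$.

For a dyadic interval $I=(\alpha,\alpha']\subset(0,\theta_T]$, define
$$v_I:=\sum_{t\ge1:\ \theta_t\in I}A^{\alpha'-\theta_t}b_t=\bar x_{\alpha'}-A^{\alpha'-\alpha}\bar x_\alpha .$$
This vector is within $D_I:=\varepsilon_\alpha+\varepsilon_{\alpha'}$ of the first of the two sets
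$$\mathcal V:=\{u-A^ju':u,u'\in\mathcal U',\ 0\le j<2^\ell\},\qquad\mathcal W:=\{(A^j)^\top(u-u'):u,u'\in\mathcal U,\ 0\le j<2^\ell\}.$$

*The sketch.* Put $\eta':=\eta/(8\ell)$ and $\zeta':=\zeta/(8\ell)$. We use the Johnson–Lindenstrauss lemma (Achlioptas, 2003), combined with polarization. Given $K$ vectors, a matrix $S$ with $N=O(\eta'^{-2}\log(K/\zeta))$ rows and independent uniform entries $\pm N^{-1/2}$ satisfies
$$|\langle Sp,Sq\rangle-\langle p,q\rangle|\le\eta'\|p\|\|q\|\tag{6}$$
for all $p,q$ among them, with probability at least $1-\zeta^2$. Given the input and $\theta_0$, apply this to $\mathcal W$ and to all $v_I-v$ with $v\in\mathcal V$. Then $N=O(\eta^{-2}B\Lambda^3)$.

The tracker stores $\theta_t$. For each of the $\ell$ dyadic lengths it also keeps the sketch $Sv_I$ of the last completed interval and the running sketch of the interval in progress. The latter can be updated because its right endpoint is known in advance. Partial sums of $v_I$ have norm at most $2$. Hence $O(\Lambda)$ bits per entry give stored values $y_I$ with $\|y_I-Sv_I\|\le\zeta'$, and the total memory is $O(\eta^{-2}B\Lambda^5)$.

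*Decoding one interval.* Let $\hat v_I$ minimize $\|y_I-Sv\|$ over $v\in\mathcal V$. By (6), $\|v_I-\hat v_I\|\le2D_I+3\zeta'$. Put $z_I:=\hat v_I+S^\top(y_I-S\hat v_I)$. For $w\in\mathcal W$, a second use of (6) gives
$$|\langle z_I-v_I,w\rangle|\le\big(\eta'\|v_I-\hat v_I\|+2\zeta'\big)\|w\|\le(2\eta'D_I+4\zeta')\|w\|.$$

*Decoding the state.* Let $\theta^{(j)}:=2^j\lfloor\theta_t/2^j\rfloor$. The nonempty intervals among $I_j:=(\theta^{(j+1)},\theta^{(j)}]$, $j<\ell$, partition $(0,\theta_t]$, and their sketches are stored. Summing over them, $x_t=\sum_jA^{\theta_t-\theta^{(j)}}v_{I_j}$. Define $z$ by the same sum with $z_{I_j}$ in place of $v_{I_j}$. For all $u,u'\in\mathcal U$,
$$|\langle z-x_t,u-u'\rangle|\le\kappa\|u-u'\|,\qquad\text{where }2\kappa:=\frac\eta\ell\sum_{j<\ell}\varepsilon_{\theta^{(j)}}+\zeta .$$
Output the codeword $\hat x_t$ nearest to $z$. If $u$ is the codeword nearest to $x_t$ and $e:=\|\hat x_t-x_t\|$, then
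$$e^2\le\delta_t^2+2\langle z-x_t,\hat x_t-u\rangle\le\delta_t^2+2\kappa(e+\delta_t).$$
Thus $e\le\delta_t+2\kappa$, which proves *(i)*.

For *(ii)*, $\theta_t-\theta^{(j)}$ is uniform on $\{0,\dots,2^j-1\}$ and independent of the input. Hence $\sum_t\mathbb E\,\varepsilon_{\theta^{(j)}}^2\le\sum_t\mathbb E\,\delta_t^2$ for each $j$. Apply Minkowski's inequality to $e\le\delta_t+2\kappa$. Since $e\le2$ always, the failure of (6) contributes at most $2\zeta$. ∎

### A.2 Proof of Theorem 2

*Sampling.* Let $I_0:=\{1,\dots,d\}$. For $j<J-1$, form $I_{j+1}$ by keeping each element of $I_j$ independently with probability $\frac12$. Put $I_J:=\emptyset$ and $q:=\lceil B+\log_2(TJ/\zeta)\rceil$. With probability at least $1-\zeta$, for all $t$, all $u\in\mathcal U$ and all $j<J$,
$$\#\Big\{i\in I_j:\ |x_{t,i}-u_i|>\max_{i'\in I_{j+1}}|x_{t,i'}-u_{i'}|\Big\}\le q,\tag{7}$$
where an empty maximum is zero. Indeed, for $j<J-1$ a violation requires dropping the $q+1$ largest entries. For $j=J-1$ it requires $|I_{J-1}|>q$, which has probability at most $1/(q+1)!$. Both probabilities are at most $2^{-q}$, and a union bound applies.

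*Shrinking.* Let $\mathrm{sh}(y)$ move every entry of $y$ toward zero by $\theta$, stopping at zero. Here $\theta$ is the $(2q+1)$-st largest modulus of an entry, or zero if there are fewer entries. The result is $2q$-sparse. For every $q$-sparse $w$,
$$\|\mathrm{sh}(y)-w\|_1\le\|y-w\|_1.\tag{8}$$
To see this, note that the distance grows by at most $q\theta$ on the support of $w$ and falls by at least $(q+1)\theta$ off it.

*The tracker.* For each $j<J$ it holds an estimate of the state on $I_j$, as a codeword plus a $2q$-sparse correction. At each step it treats $j=J-1,\dots,0$ in turn:

1. Apply (1) to the old estimate on $I_j$, obtaining $z$. This is possible because $A_t$ is diagonal.
2. Choose the codeword $u$ closest in maximum norm, on $I_{j+1}$, to the new estimate at level $j+1$.
3. Store $u$ and the correction $\mathrm{sh}(z-u)$ on $I_j$, clipped to $[-2,2]$ and rounded to multiples of $\varepsilon/d$.

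This uses the stated memory.

*The error.* Let $E_j$ be the largest $\ell_1$ error at level $j$ over time, with $E_J=0$. The chosen codeword is within $2E_{j+1}+\varepsilon$ of $x_t$ in maximum norm on $I_{j+1}$. By (7), on $I_j$ we can write $x_t-u=w+r$, with $w$ being $q$-sparse and $\|r\|_1\le d(2E_{j+1}+\varepsilon)$. By (8),
$$\|u+\mathrm{sh}(z-u)-x_t\|_1\le\|z-x_t\|_1+2\|r\|_1 .$$
Clipping does not increase the error, and rounding adds at most $\varepsilon$. Diagonal contractions do not increase $\ell_1$ distances. Each step therefore adds at most $4d(E_{j+1}+\varepsilon)$, so $E_j+\varepsilon\le5dT(E_{j+1}+\varepsilon)$. Hence $E_0\le(5dT)^J\varepsilon$. ∎

### A.3 Proof of Proposition 1

We use the following theorem of Bădoiu & Clarkson (2003). A finite subset of a Euclidean ball of radius $r$ contains $O(1/\eta)$ points whose smallest enclosing ball has its centre within $(1+\eta)r$ of every point of the set.

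Let $D:=5\tau\varepsilon$ and suppose $\|\hat x_{t-1}-x_{t-1}\|\le D$. Consider the codewords within $r:=(1-1/\tau)D+\varepsilon$ of $A_t\hat x_{t-1}+b_t$. They include the codeword nearest to $x_t$. Apply the theorem to them with $\eta=1/(2\tau)$, store the resulting $O(\tau)$ codewords, and let $\hat x_t$ be the centre. Then
$$\|\hat x_t-x_t\|\le\Big(1+\frac1{2\tau}\Big)r+\varepsilon\le\Big(1-\frac1{2\tau}\Big)D+\frac52\varepsilon=D .$$

For the second bound assume $D<1$, since otherwise the estimate zero suffices. Project $A_t\hat x_{t-1}+b_t$ on $\operatorname{span}\mathcal U$ and round its coordinates in an orthonormal basis, to total accuracy $\varepsilon$. The errors obey $e_t\le(1-1/\tau)e_{t-1}+2\varepsilon$, so $e_t\le2\tau\varepsilon$. ∎

### A.4 Proof of Lemma 1

*Fourier weight.* For $\phi:\{\pm1\}^G\to[0,1]$ with mean $\alpha$, let $W(\phi)^2:=\sum_{|S|\le R}\hat\phi(S)^2$. The hypercontractive inequality states that $\|Q\|_{L^s}\le(s-1)^{R/2}\|Q\|_{L^2}$ for $s\ge2$ and every polynomial $Q$ of degree at most $R$ on the cube (O'Donnell, 2014, Chapter 9). Take $Q$ to be the part of $\phi$ of degree at most $R$. Hölder's inequality gives
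$$W(\phi)^2=\mathbb E[\phi Q]\le\alpha^{1-1/s}s^{R/2}W(\phi).$$
If $2^s$ nonnegative numbers $\alpha$ sum to one, concavity gives $\sum\alpha^{1-1/s}\le2$. So every function $F$ from the cube to stochastic matrices of order $2^s$ satisfies
$$\sum_{y'}W(F_{yy'})\le\lambda\qquad\text{for each }y.\tag{9}$$

*The two sweeps.* The memory transitions across the two sweeps are products $F(g)=\prod_pF_p(g(p))$ and $H(h)=\prod_pH_p(h(p))$ of stochastic matrices. Transitions caused by neighbouring fixed instructions are absorbed into the factors. Extend each factor affinely, so that its value at zero is its average, again a stochastic matrix.

Let $z$ and $z'$ equal $g$ and $h$ on $\Omega$ and vanish elsewhere. Averaging over the signs off $\Omega$ gives $K=\mathbb E_\mu[F(z)H(z')]$. The mask is $2R$-wise independent and $\Omega$ has one point per row. Hence, for deterministic coefficients $c_S$,
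$$\mathbb E\Big(\sum_{|S|\le R}c_Sz^S\Big)^2=\sum_{|S|\le R}c_S^2\Pr(S\subset\Omega),\tag{10}$$
and the same holds for $z'$.

*High degrees.* Write $F=F^{\rm lo}+F^{\rm hi}$, where $F^{\rm lo}$ has the terms of degree below $R$. Following Forbes & Kelley (2018, Proposition 6.1), group the remaining terms by the position $p$ of their $R$-th variable:
$$F^{\rm hi}(z)=\sum_{p\in G}\Big(\sum_{|S|=R,\ \max S=p}\widehat{F_{\le p}}(S)\,z^S\Big)F_{>p}(z).$$
Here $F_{\le p}$ and $F_{>p}$ are the products of the factors up to $p$ and after $p$. The matrix $F_{>p}(z)$ is stochastic, so it does not increase the $\ell_1$ norm of a row vector. By (10), the $(y,y')$ entry of the bracket has $L^2$ norm at most $\sqrt2\,n^{-5}\,W((F_{\le p})_{yy'})$. Minkowski's inequality, (9) and $|G|\le n^2$ now give
$$\big(\mathbb E\|e_y^\top F^{\rm hi}(z)\|_1^2\big)^{1/2}\le\gamma:=\sqrt2\,\lambda n^{-3}.$$
The same bound holds for $H^{\rm hi}(z')$.

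*Conclusion.* We have $FH-F^{\rm lo}H^{\rm lo}=F^{\rm hi}H+F^{\rm lo}H^{\rm hi}$. Row $y$ of the first term has expected $\ell_1$ norm at most $\gamma$. By Cauchy–Schwarz, (10) and (9), that of the second is at most
$$\sum_{y'}\big(\mathbb E\,F^{\rm lo}_{yy'}(z)^2\big)^{1/2}\gamma\le\lambda\gamma .$$
The total is $(1+\lambda)\gamma\le3\lambda^2n^{-3}$.

By $2R$-wise independence, $\mathbb E_\mu[F^{\rm lo}(z)H^{\rm lo}(z')]=K^\circ$ with $C(S):=\hat F(S)\hat H(S)$. The matrix $C(\emptyset)$ is stochastic. Finally, Cauchy–Schwarz over $S$ and (9) give
$$\sum_S\|e_y^\top C(S)\|_1\le\sum_{y',y''}W(F_{yy'})W(H_{y'y''})\le\lambda^2.\qquad∎$$

### A.5 Proof of Lemma 2

Let $\mathcal E$ be the event that $S_i\subset\Omega_i$ for all $i$. It suffices to assume that $\mathbb E[\chi\mid Z]$ is not identically zero and to show that $\Pr(\mathcal E)\le2n^{-3}$. Under this assumption each $S_i$ has at most one point per row. Let $w_i\in\mathbb F$ be the sum of its rows. By (5),
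$$\chi=\mathbf 1_{\mathcal E}\prod_{i=0}^9(\sigma_{i-1}\sigma_i)^{|S_i|}(-1)^{(a_{i-1}+a_{i+1})\cdot w_i}.$$

We record three facts.

**(a)** Given $M$, the events $S_i\subset\Omega_i$ for ordinary $i$ are independent. Each has probability at most $1/n$ if $S_i\ne\emptyset$, because it fixes $a_i$.

**(b)** The signs $\sigma_{-1},\sigma_1,\sigma_2,\sigma_3,\sigma_6,\sigma_7,\sigma_8$ occur neither in $Z$ nor in $\mathcal E$. Each must therefore have an even exponent. Recalling that $\sigma_5=\sigma_{-1}$, we get, modulo $2$,
$$|S_1|\equiv\dots\equiv|S_4|,\qquad|S_6|\equiv\dots\equiv|S_9|,\qquad|S_0|+|S_5|+|S_6|\equiv0 .$$

**(c)** If $l\ne9$ is ordinary and $S_l=\emptyset$, then $a_l$ enters only through $(-1)^{a_l\cdot(w_{l-1}+w_{l+1})}$. Hence $w_{l-1}=w_{l+1}$.

*Case 1: some ordinary set has odd size.* By (b), four ordinary sets are nonempty. By (a), $\Pr(\mathcal E)\le n^{-4}$. From now on all ordinary sets have even size.

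*Case 2: two ordinary sets are nonempty.* The difference of two points in one of them imposes $m$ independent equations on $M$. By (4) and (a), $\Pr(\mathcal E)\le(n^{-1}+n^{-10})n^{-2}$.

*Case 3: exactly one ordinary set $S_i$ is nonempty.* Fact (c) with $l=2,3,7,8$ concerns the pairs $(1,3)$, $(2,4)$, $(6,8)$ and $(7,9)$. One of them contains $i$. Its middle index and its other member both have empty sets, so $w_i=0$. Two distinct rows cannot sum to zero, so $|S_i|\ge4$. The row differences then span at least two dimensions and impose $2m$ independent equations on $M$. Thus $\Pr(\mathcal E)\le(n^{-2}+n^{-10})n^{-1}$.

*Case 4: all ordinary sets are empty.* Fact (c) with $l=1,4$ gives $w_0=w_5=0$, and (b) gives $|S_0|\equiv|S_5|$. The rows within each of these sets are distinct and nonzero. Each set is therefore empty or has at least three points.

If one of them has at least four points, its rows span at least three dimensions, and $\Pr(\mathcal E)\le n^{-3}+n^{-10}$. Otherwise both have exactly three points, by parity and because they are not both empty. Then $\mathcal E$ fixes $M$ on a two-dimensional space and $M^\top$ on a two-dimensional space. In suitable bases this fixes two columns and two rows, or $4m-4$ entries. So $\Pr(\mathcal E)\le16n^{-4}+n^{-10}$.

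For $n\ge16$, every case gives $\Pr(\mathcal E)\le2n^{-3}$. ∎

### A.6 Proof of Proposition 2

The differences of $R=2^{10}$ distinct rows span at least ten dimensions. By (4), each $\Omega_i$ therefore satisfies the hypothesis of Lemma 1. Let $K_i$, $K_i^\circ$ and $C_i(S)$ be the corresponding matrices.

Let the row vector $\pi$ be the law of the initial memory. It is unchanged by conditioning on $M$ and on all $a_i$ and $\sigma_i$. Given these variables, the passes use independent randomness, so the final memory has law $\pi K_0\cdots K_9$. We have
$$K_0\cdots K_9-K_0^\circ\cdots K_9^\circ=\sum_{i=0}^9K_0^\circ\cdots K_{i-1}^\circ(K_i-K_i^\circ)K_{i+1}\cdots K_9 .$$
Entrywise, $|K_l^\circ|$ is at most the deterministic matrix $\sum_S|C_l(S)|$, whose row sums are at most $\lambda^2$. The trailing factors are stochastic. Since $\lambda\ge2$,
$$\mathbb E\|\pi K_0\cdots K_9-\pi K_0^\circ\cdots K_9^\circ\|_1\le\sum_{i=0}^9\lambda^{2i}\cdot3\lambda^2n^{-3}\le4\lambda^{20}n^{-3}.$$

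Next expand, with $\chi$ as in Lemma 2:
$$\pi K_0^\circ\cdots K_9^\circ=\sum_{S_0,\dots,S_9}\chi\cdot\pi C_0(S_0)\cdots C_9(S_9).$$
The term with all sets empty is a deterministic probability vector $\nu$. The other coefficient vectors are deterministic, with $\ell_1$ norms summing to at most $\lambda^{20}$. Take the conditional expectation given $Z$ and apply Lemma 2:
$$\mathbb E\,\|\operatorname{Law}(\text{memory}\mid Z)-\nu\|_1\le4\lambda^{20}n^{-3}+2\lambda^{20}n^{-3}.$$
The total variation distance is half the left-hand side. ∎

### A.7 Proof of Theorem 3

*Compilation.* Add one spare coordinate $e_*$, so that $d=n^3+2n^2+2$. The start and each generation use at most $N:=40n^4$ instructions. Their number, and the positions of the overwrites, are deterministic. Put
$$P:=10N,\qquad\omega:=\cos^P(\pi/P)\ge1-\frac1{2N},\qquad\tau:=2N(P+d).$$
Each instruction becomes $P+d$ tokens, padded with $\beta=0$. We describe their action without the common decay factor, and take $v=0$ except in an overwrite.

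- An overwrite of coordinate $i$ is one token with $\beta=1$ and $k=e_i$.
- An idle instruction multiplies each coordinate by $\omega$, using $\beta=1-\omega$.
- A reflection along $k$ first uses $\beta=1$ with the keys $-\sin(\pi l/P)\,k+\cos(\pi l/P)\,e_*$, for $l=1,\dots,P$. These projections send $k$ to $-\omega k$ and fix the orthogonal complement of $k$ and $e_*$. This is the classical rotation by repeated projection. It then multiplies each vector of an orthonormal basis of that complement by $\omega$.

The spare coordinate is zero between instructions. Scale each written value by the factor accumulated so far. After every instruction, the state of (2) is then a deterministic positive multiple of the program's state. Over the start or over one generation, this multiple changes by a factor between $1$ and
$$\omega^N(1-1/\tau)^{N(P+d)}\ge\tfrac14 .$$
For large $n$ we have $d,\tau\le n^9$ and $T\le(\sqrt n+1)N(P+d)\le n^9$.

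*Part (ii).* Let $\alpha_r$ be the modulus of the nonzero work entries of (2) after $r$ generations. Then $\alpha_{r+1}\ge\frac14\sqrt n\,\alpha_r\ge2\alpha_r$. Choose the overall scale so that $\alpha_{\sqrt n}=1/(4n)$. The final state is $X(M,0,a',\sigma)/(4n)$ for a random triple, with all other coordinates zero. This proves *(ii)*. During generation $r+1$ the norm is at most $\alpha_r\sqrt{n+n^2}\le1$.

*Part (i).* Let $\mathcal U$ consist of zero and of every value that the state can take after the start. During the start, the norm is at most $4n\alpha_0\le2^{-\sqrt n}$, so $\delta_t\le2^{-\sqrt n}$. Afterwards $\delta_t=0$.

It remains to count codewords. At a given time after the start, the state is determined by the variables $M,a_i,\sigma_i$ of the latest cycle, the seed of the latest mask, the new triple, and the sign used by the current instruction. The other random signs have multiplied zeros. These data take $O(\log n)$ bits, so $|\mathcal U|\le1+Tn^{O(1)}$.

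*Part (iii).* Condition on the tracker's seed, which makes it deterministic. Call a joint law *clean* if the memory is independent of the triples in use and these are independent random triples.

Let $Y$ be the memory after the input blocks are written. The $n$ triples are independent, so their mutual informations with $Y$ sum to at most $s$. The memory at the end of the start is a function of $Y$ and the chosen index. By Pinsker's inequality, its joint law with the chosen triple is within total variation $\sqrt{s/n}$ of a clean law.

Now start a cycle from a clean law. The new triple plays no part in the cycle. By Proposition 2, at a cost of $3\lambda^{20}n^{-3}$ in total variation, we may take the final memory, the triple $(M,a_9,\sigma_9)$, the sign $\sigma_4$ and the new triple to be mutually independent. The padded sign $\sigma_4f(p)$ is then uniform and independent of the memory and of both triples. After the tracker reads it, the law is clean again. Fixed instructions, discarding the old triple and drawing a fresh one also preserve clean laws.

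Each of these steps is a Markov kernel on the memory and the triples in use, so the errors add. There are $n^{5/2}$ cycles in all. The final law is therefore within
$$\sqrt{s/n}+3\lambda^{20}n^{-1/2}=\sqrt{s/n}+3\cdot2^{20}s^{10240}n^{-1/2}$$
of a clean law. For $s\le n^{1/50000}$ and large $n$, this is at most $n^{-1/4}$.

Finally, we may assume $\|\hat x_T\|\le\|x_T\|$, since projecting onto that ball only reduces the error. Under a clean law $\mathbb E\langle x_T,\hat x_T\rangle=0$, because $x_T$ has mean zero. Take the optimal decoder $\hat x_T=\mathbb E[x_T\mid\text{memory}]$. The function $\langle x_T,\hat x_T\rangle$ has range of length at most $2\|x_T\|^2$, so under the true law
$$\mathbb E\|\hat x_T\|^2=\mathbb E\langle x_T,\hat x_T\rangle\le2n^{-1/4}\|x_T\|^2 .$$
Its error is $\|x_T\|^2-\mathbb E\|\hat x_T\|^2\ge(1-2n^{-1/4})\|x_T\|^2$. Averaging over the seed completes the proof. ∎
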